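# Computing Densities without Moment Conditions: The $L_1$ Error of Conditional Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conditional Monte Carlo density estimator when the simulated process is an ergodic Markov chain on a standard Borel space with summable $\beta$-mixing coefficients. With no moment or tail condition on the conditional density, we show that the $L_1$ error, centered at its stationary mean, is $O_P(n^{-1/2})$, and we identify all of its limit laws. Each is the law of a renormalized $L_1$ norm of a Gaussian field plus a Gaussian term. The second term comes from the points at which the estimator has infinite asymptotic variance, and it can depend on the subsequence. For aperiodic ergodic chains, summability is necessary if this rate is to hold for every conditional density. We also give a necessary and sufficient condition for asymptotic normality in $L_p$, $1\le p\le 2$, when the error lies in that space.

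**Keywords:** Density estimation, simulation, Markov chains, total variation

**JEL Classification Codes:** C15, C63

## 1 Introduction

Many densities in economics and statistics are intractable mixtures of tractable conditional densities. They can be computed by simulating the conditioning variable and averaging. This idea underlies the Gibbs sampling estimator of Gelfand and Smith (1990), the simulated likelihood of Pedersen (1995) and the look-ahead estimator of Glynn and Henderson (2001).

Braun, Li and Stachurski (2009), henceforth BLS, treat these methods as instances of one conditional Monte Carlo density estimator (CMCDE). They show that ergodicity alone makes it consistent in $L_1$. Their main theorem, which extends Stachurski and Martin (2008), is a central limit theorem (CLT) in $L_2$. It requires $V$-uniform ergodicity and a bound on the $L_2$ norm of the conditional density. BLS note that $L_1$ is the more natural space for densities, but that a distribution theory is hard to obtain there.

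This paper provides that theory. We replace $V$-uniform ergodicity by summability of the $\beta$-mixing coefficients, and we drop the moment condition altogether. Our main result, theorem 2.1, gives the asymptotic distribution of the centered $L_1$ error for every conditional density and every initial condition. The fluctuations are $O_P(n^{-1/2})$ however slowly the error itself vanishes. Theorem 2.2 determines when a functional CLT holds in $L_p$ for $1\le p\le2$, and it contains the CLT of BLS. Theorem 2.3 shows that, for aperiodic ergodic chains, the mixing assumption cannot be weakened. Our only added restriction is that the state space of the chain is standard Borel, whereas BLS allow any measurable space.

Two lines of earlier work are close to ours. The first concerns CLTs in $L_1$. For IID summands, Jain (1977) showed that the CLT holds exactly when the pointwise standard deviation is integrable. Dédé (2009), Cuny (2017) and Dedecker and Merlevède (2017) give sufficient conditions for stationary sequences, and Chen (1999) studies vector-valued functionals of Harris chains by regeneration. Theorem 2.2 is a Markov version of Jain's criterion and uses these methods. Such theorems do not describe the error when the standard deviation is not integrable. This can happen even under the assumptions of BLS (section 4.2).

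The second line concerns errors centered at their means. For IID data, bounded differences give fluctuations that are $O_P(n^{-1/2})$ (Devroye and Lugosi, 2001), and Giné, Mason and Zaitsev (2003) prove asymptotic normality of the centered $L_1$ error of kernel estimators. The closest result to ours is theorem 5.1 of del Barrio, Giné and Matrán (1999), extended by del Barrio et al. (2025, theorem 2.1). For IID data with finite variance, it shows that the centered $L_1$ norm of the empirical process converges to a renormalized Gaussian integral. We take that type of limit from them. We also use the Efron–Stein inequality as a linearization device, following del Barrio and Loubes (2019).

The empirical process has finite variance at each point, whereas the CMCDE can have infinite variance on a set of positive measure. Theorem 2.1 covers both this case and Markov dependence. On that set the error has no pointwise limit at rate $\sqrt n$, and it need not belong to any domain of attraction. We show that its contribution to the fluctuations is nevertheless asymptotically Gaussian. To our knowledge this is new even for IID sampling.

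Section 2 states the results, and section 3 applies them to known estimators. Section 4 gives examples and section 5 concludes. The main proofs are in section 6.

## 2 The Error of Conditional Monte Carlo

We first describe the problem informally, and then give definitions and results.

### 2.1 Motivation

Let $q(\cdot\mid x)$ be a conditional density, and let $(X_t)$ be a Markov chain with stationary distribution $\phi$. The target density and the CMCDE are

$$\psi(y)=\int q(y\mid x)\,\phi(dx),\qquad \psi_n(y)=\frac1n\sum_{t=1}^n q(y\mid X_t).$$

Write $Z_n:=\sqrt n(\psi_n-\psi)$. If $Z_n(y)$ is close to a Gaussian variable $G(y)$ with standard deviation $\sigma(y)$, one expects $\|Z_n\|_1$ to be close to $\int|G|$. This can fail in two ways.

First, $\sigma$ may be finite but not integrable. Then $\int|G|=\infty$, although $\int(|G|-\mathbb E|G|)$ can still be given a meaning.

Second, $\sigma(y)$ may be infinite. At such points $|Z_n(y)|$ diverges, so altering a few observations rarely alters its sign. Moreover, the signs obey a law of large numbers when integrated over $y$. The fluctuations of $\int|Z_n|$ over these points are therefore those of a linear functional of $Z_n$, with the expected sign as weight. Theorem 2.1 makes both observations precise.

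### 2.2 Definitions

Let $(\mathbb Y,\mathscr Y,\mu)$ be $\sigma$-finite and countably generated. We write $L_p:=L_p(\mu)$ and $\langle f,g\rangle:=\int fg\,d\mu$. The chain takes values in a standard Borel space $\mathbb X$ and has stochastic kernel $P$. The map $q\colon\mathbb Y\times\mathbb X\to[0,\infty)$ is measurable, and each $q(\cdot\mid x)$ integrates to one. After deleting a $\mu$-null set, $\psi$ is finite everywhere. We set

$$Q(x):=q(\cdot\mid x)-\psi .$$

As in BLS, $P$ is *ergodic* if it has a unique stationary distribution $\phi$ and the strong law of large numbers holds for every $\phi$-integrable function and every initial distribution. The $\beta$-mixing coefficients are

$$\beta(t):=\int\sup_A|P^t(x,A)-\phi(A)|\,\phi(dx).$$

**Assumption 2.1.** *$P$ is ergodic and $\sum_t\beta(t)<\infty$.*

This property is known as ergodicity of degree two. It allows polynomial rates of convergence, whereas $V$-uniform ergodicity forces $\beta(t)$ to decay geometrically.

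The initial distribution is arbitrary unless stated otherwise, and $\mathbb E_\phi$ denotes expectation for the stationary chain. For $g,h\in L_\infty$, let

$$\Gamma(g,h):=\sum_{t\in\mathbb Z}\mathbb E_\phi\langle Q(X_0),g\rangle\langle Q(X_t),h\rangle .$$

Since $\|Q(x)\|_1\le2$, this series converges absolutely under assumption 2.1. We write $\Rightarrow$ for convergence in distribution, and $d(U,U')$ for the Prohorov distance between the laws of $U$ and $U'$. We set $\operatorname{sgn}0=0$.

### 2.3 Main Results

The first result constructs the objects that appear in the limit.

**Lemma 2.1.** *Let assumption 2.1 hold.*

1. *There is a measurable $\sigma\colon\mathbb Y\to[0,\infty]$, not depending on the initial distribution, such that $Z_n(y)\Rightarrow N(0,\sigma(y)^2)$ for $y\in F:=\{\sigma<\infty\}$, and $|Z_n(y)|\to\infty$ in probability for $y\in I:=\{\sigma=\infty\}$.*

2. *There is a centered, jointly Gaussian family $(W(g))_{g\in L_\infty}$, $(G(y))_{y\in F}$ such that $W$ has covariance $\Gamma$, the field $G$ is jointly measurable, and $\operatorname{Var}G(y)=\sigma(y)^2$. If $g\in L_\infty$ vanishes on $I$ and $\int_F|g|\sigma\,d\mu<\infty$, then $W(g)=\int_F gG\,d\mu$ almost surely.*

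3. *Let $F_j\uparrow F$ with $\int_{F_j}\sigma\,d\mu<\infty$. For each $h\in L_\infty$, the limit*
$$R(h):=\lim_{j\to\infty}\int_{F_j}h\,\bigl(|G|-\mathbb E|G|\bigr)\,d\mu$$
*exists in mean square and does not depend on the sets $F_j$.*

Under IID sampling, $\sigma(y)^2=\operatorname{Var}q(y\mid X_0)$. If $q(y\mid\cdot)$ is bounded, then $\sigma(y)^2$ is the sum of the stationary autocovariances of $q(y\mid X_t)$ (Ibragimov and Linnik, 1971, theorem 18.5.4). In all cases, part 1 gives $\sigma(y)^2\le\liminf_n\mathbb E_\phi Z_n(y)^2$.

Define the mean error and the expected sign by

$$b_n:=\mathbb E_\phi\|\psi_n-\psi\|_1,\qquad m_n(y):=\mathbb 1_I(y)\,\mathbb E_\phi\operatorname{sgn}Z_n(y).$$

**Theorem 2.1.** *Let assumption 2.1 hold. For every conditional density $q$ and every initial distribution, $\sqrt n(\|\psi_n-\psi\|_1-b_n)$ is tight, and*

$$d\Bigl(\sqrt n\bigl(\|\psi_n-\psi\|_1-b_n\bigr),\ R(1)+W(m_n)\Bigr)\to0. \tag{1}$$

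*Its subsequential limits are exactly the laws of $R(1)+W(m)$, where $m$ ranges over the weak-star limit points of $(m_n)$ in $L_\infty$. More generally, for all $g,h\in L_\infty$,*

$$d\Bigl(\langle Z_n,g\rangle+\bigl\langle|Z_n|-\mathbb E_\phi|Z_n|,\,h\bigr\rangle,\ R(h)+W(g+hm_n)\Bigr)\to0. \tag{2}$$

In particular, if $\mu(I)=0$, then $\sqrt n(\|\psi_n-\psi\|_1-b_n)\Rightarrow R(1)$, whether or not $\sigma$ is integrable.

**Remark 2.1.** Reversing the sign of the Gaussian family preserves $R$ and reverses $W$, so the two are uncorrelated. The approximating variable in (1) therefore has variance

$$\frac2\pi\iint_{F\times F}\sigma(y)\sigma(z)\Bigl(\rho\arcsin\rho+\sqrt{1-\rho^2}-1\Bigr)\mu(dy)\mu(dz)+\Gamma(m_n,m_n),$$

where $\rho$ is the correlation of $G(y)$ and $G(z)$. The integrand is nonnegative, and vanishes only where $G(y)$ and $G(z)$ have zero covariance. If the integral is zero, then $\int_AG\,d\mu=0$ almost surely for each measurable $A\subset F_j$, which forces $\sigma=0$ almost everywhere on $F$. Hence $n^{-1/2}$ is the exact order of the fluctuations whenever $\mu\{0<\sigma<\infty\}>0$.

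Next we determine when the function $Z_n$ itself has a limit.

**Theorem 2.2.** *Let assumption 2.1 hold and let $1\le p\le2$. Suppose that $Q(x)\in L_p$ for all $x$, which is automatic if $p=1$. If $\int\sigma^p\,d\mu<\infty$, then $Z_n\Rightarrow G$ in $L_p$. Otherwise, $\|Z_n\|_p\to\infty$ in probability.*

The condition on $Q$ says only that $Z_n$ takes values in $L_p$. No moment of $\|Q(X_t)\|_p$ is needed.

**Corollary 2.1.** *Under assumption 2.1, $\sqrt n\,b_n\to\sqrt{2/\pi}\int\sigma\,d\mu\in[0,\infty]$. If the limit is infinite, then $\|\psi_n-\psi\|_1/b_n\to1$ in probability.*

The error cannot be observed, but the distance between two runs can. For this statistic a single limit always exists.

**Corollary 2.2.** *Let assumption 2.1 hold, and let $\psi_n'$ be computed from a second, independent run. Let $\tilde b_n$ be the mean of $\|\psi_n-\psi_n'\|_1$ when both runs are stationary. Then $b_n\le\tilde b_n\le2b_n$ and, for every $q$ and all initial distributions,*

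$$\sqrt n\bigl(\|\psi_n-\psi_n'\|_1-\tilde b_n\bigr)\Rightarrow\sqrt2\,R(1).$$

Finally, both the mixing assumption and the dependence of (1) on $n$ are needed.

**Theorem 2.3.**

1. *Let $P$ be ergodic and aperiodic, and let $X_0\sim\phi$. Suppose that for every $q$ on a two-point space $\mathbb Y$ there are constants $c_n$ making $\sqrt n(\|\psi_n-\psi\|_1-c_n)$ tight. Then assumption 2.1 holds.*

2. *There is a model with IID sampling in which $\sqrt n(\|\psi_n-\psi\|_1-c_n)$ does not converge in distribution for any constants $c_n$.*

## 3 Special Cases in the Literature

### 3.1 Asymptotic Normality in $L_2$

Theorem 2.2 of BLS assumes ergodicity, together with a function $V\ge1$ and constants $L<\infty$ and $\lambda<1$ such that

$$\int V\,d|P^t(x,\cdot)-\phi|\le L\lambda^tV(x),\qquad \int q(y\mid x)^2\mu(dy)\le V(x). \tag{3}$$

Then $\int V\,d\phi<\infty$, assumption 2.1 holds, and $\|Q(x)\|_2\le c\sqrt{V(x)}$ for some $c$. By the Cauchy–Schwarz inequality,

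$$\Bigl\|\int Q(x')P^t(x,dx')\Bigr\|_2\le c\int\sqrt V\,d|P^t(x,\cdot)-\phi|\le c\sqrt{2L\lambda^tV(x)} .$$

Thus $\mathbb E_\phi\langle Q(X_0),Q(X_t)\rangle=O(\lambda^{t/2})$, and $\mathbb E_\phi\|Z_n\|_2^2$ is bounded. This excludes the second alternative in theorem 2.2, so $Z_n\Rightarrow G$ in $L_2$. The covariance $\Gamma$ is the series found by BLS.

### 3.2 Gibbs Sampling and Look-Ahead Estimators

The estimator of Gelfand and Smith (1990), the cross-sectional look-ahead estimator and Pedersen's simulated transition density all average over independent replications of a path of fixed length. Assumption 2.1 is then trivial. Theorem 2.1 applies to each of them without any condition, where $\psi$ is the density at the end of the simulated path.

For a single run of the Gibbs sampler, and for the time series look-ahead estimator, it is enough that the chain satisfy assumption 2.1.

## 4 Potential Applications

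We give one example for each of the cases $\sigma$ integrable, $\sigma$ finite but not integrable, and $\mu(I)>0$.

### 4.1 GARCH

In the GARCH(1,1) example of BLS, $X_t$ is the conditional variance and $q(\cdot\mid x)$ is the $N(0,x)$ density. The chain is bounded away from zero, has a finite stationary mean and is $V$-uniformly ergodic. Davydov's (1968) inequality bounds the $t$-th autocovariance of $q(y\mid X_t)$ by a multiple of $\beta(t)^{1/3}\|q(y\mid\cdot)\|_{L_3(\phi)}^2$. Hence $\sigma(y)\le C\|q(y\mid\cdot)\|_{L_3(\phi)}$.

Now $q$ is bounded and $q(y\mid x)\le Cx^{1/3}|y|^{-5/3}$. It follows that $\sigma(y)\le C\min\{1,|y|^{-5/3}\}$. By theorem 2.2, $Z_n\Rightarrow G$ in $L_1$.

### 4.2 Heavy-Tailed Shocks

Let $X_{t+1}=aX_t+\varepsilon_{t+1}$, where $0<a<1$ and the shocks are IID with standard Cauchy density $\eta$. The look-ahead estimator uses $q(y\mid x)=\eta(y-ax)$, and $\psi$ is Cauchy with scale $1/(1-a)$. The usual drift argument gives (3) with $V(x)=1+|x|^{1/2}$, so the $L_2$ theorem of BLS applies.

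Since $q$ is bounded, $\sigma(y)^2$ is a convergent sum of autocovariances. The $t$-th term is at least $-\psi(y)^2$, because $q\ge0$, and it is $O(\lambda^{|t|})$ uniformly in $y$. Also, for large $|y|$,

$$\mathbb E_\phi\,q(y\mid X_0)^2\ge\eta(1)^2\,\phi\{x:|y-ax|\le1\}\ge cy^{-2}.$$

Splitting the sum at a large multiple of $\log|y|$ gives $\sigma(y)^2\ge cy^{-2}-O(y^{-4}\log|y|)$. Thus $\int\sigma\,d\mu=\infty$, and $\sqrt n\|\psi_n-\psi\|_1\to\infty$ in probability. Nevertheless, $\sqrt n(\|\psi_n-\psi\|_1-b_n)$ converges to the nondegenerate limit $R(1)$.

### 4.3 Unbounded Conditional Densities

Let $\mathbb Y=[0,1)\cup\{*\}$, with Lebesgue measure on the interval and a unit mass at $*$. Let $X_t=(\varepsilon_t,U_t)$ be IID, where $\varepsilon_t$ is Bernoulli$(1/2)$ and $U_t$ is independent of it and uniform on $[0,1)$. Given a density $\eta$ on $[0,1)$ that is not square integrable, set

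$$q(*\mid\varepsilon,u)=1-\varepsilon,\qquad q(y\mid\varepsilon,u)=\varepsilon\,\eta\bigl((y-u)\bmod1\bigr).$$

Here $I=[0,1)$, and $G_*:=G(*)$ is $N(0,1/4)$. On $I$ the function $m_n$ equals the constant

$$\theta_n:=\mathbb E\operatorname{sgn}\sum_{t=1}^n(\xi_t-\mathbb E\xi_t),\qquad\xi_t:=\varepsilon_t\eta(U_t).$$

Since $\langle Q(x),1\rangle=0$, we have $W(1)=0$ and hence $W(\mathbb 1_I)=-G_*$. The approximating variable in (1) is therefore

$$|G_*|-\mathbb E|G_*|-\theta_nG_* . \tag{4}$$

For example, let $\eta(u)=(1-\gamma)u^{-\gamma}$ for $u>0$, with $1/2<\gamma<1$. The centered sums, divided by $n^\gamma$, converge to a centered, totally right-skewed stable law of index $1/\gamma$. This law gives mass $1-\gamma$ to $(0,\infty)$ (Zolotarev, 1986), so $\theta_n\to1-2\gamma$. The mean error is at least of order $n^{\gamma-1}$, and yet

$$\sqrt n\bigl(\|\psi_n-\psi\|_1-b_n\bigr)\Rightarrow|G_*|-\mathbb E|G_*|+(2\gamma-1)G_* .$$

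## 5 Conclusion

Under assumption 2.1, the $L_1$ error of the CMCDE consists of a deterministic term and a fluctuation that is $O_P(n^{-1/2})$, with limit laws that we have identified for every conditional density. The tails and singularities of $q$ can make the deterministic term large, but they cannot slow the decay of the fluctuation.

We have not given a general formula for $b_n$ when $\sigma$ is not integrable. In that case corollaries 2.1 and 2.2 show that the distance between two runs estimates it asymptotically to within a factor of two.

## 6 Technical Appendix

Assumption 2.1 is in force until the proof of theorem 2.3. Let $S_n:=\sum_{t=1}^nQ(X_t)=\sqrt nZ_n$. The proofs of lemma 2.1 and theorem 2.1 use only three properties of $Q$: it is jointly measurable, $\|Q(x)\|_1\le2$ for all $x$, and $x\mapsto Q(x)(y)$ is $\phi$-integrable with mean zero for all $y$.

Ergodicity implies positive Harris recurrence, and $\beta(t)\to0$ rules out periodicity. Consequently the law of $X_n$ converges to $\phi$ in total variation, and every skeleton chain is Harris recurrent (Meyn and Tweedie, 2009, theorems 13.3.3 and 9.1.6).

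The first lemma is the splitting construction of Nummelin (1978) and Athreya and Ney (1978). The link between mixing and the moments of the regeneration times is also known (Bolthausen, 1982).

**Lemma 6.1.** *The chain can be constructed along with a finite random time $T_0\ge1$ and an IID sequence $\omega_0,\omega_1,\dots$ in a standard Borel space, independent of $T_0$, with the following properties.*

1. *The law of $\omega_0$ does not depend on the initial distribution.*
2. *There is a positive integer-valued function $\tau$ such that, with $T_{k+1}:=T_k+\tau(\omega_k)$, the path on $[T_k,T_{k+1})$ is a fixed measurable function of $(\omega_k,\omega_{k+1})$.*
3. *$\mathbb E\tau(\omega_0)^2<\infty$. If $X_0\sim\phi$, then $\mathbb ET_0<\infty$.*
4. *With $\bar\tau:=\mathbb E\tau(\omega_0)$, we have $\mathbb E\sum_{t=T_0}^{T_1-1}f(X_t)=\bar\tau\int f\,d\phi$ for all measurable $f\ge0$.*

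*Proof.* By Meyn and Tweedie (2009, theorem 5.2.2), there are $r\ge1$, $\delta\in(0,1)$, a probability measure $\nu$ and a set $C$ with $\phi(C)>0$ such that $P^r(x,\cdot)\ge\delta\mathbb 1_C(x)\nu$.

Generate the skeleton $(X_{rj})_j$ first. At each visit to $C$, toss a coin with success probability $\delta$. After a success, draw the next skeleton state from $\nu$ and call its time a regeneration. After a failure, draw from the residual kernel. Then fill in the states between consecutive skeleton times from their conditional law given the two endpoints, using one independent uniform variable for each gap.

Let $T_0<T_1<\cdots$ be the regeneration times. Let $\omega_k$ list the skeleton states in $[T_k,T_{k+1})$ and their uniform variables. This gives properties 1 and 2.

For property 3, let $\ell:=\tau(\omega_0)/r$, and let $u_j$ be the renewal sequence generated by $\ell$. Then $u_0=1$ and $u_j=\delta\,\nu P^{r(j-1)}(C)$ for $j\ge1$. Put $u_\infty:=\delta\phi(C)$. Stationarity of $\phi$ gives $u_\infty\nu\le\phi$, so

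$$|u_j-u_\infty|\le\beta(r(j-1))/\phi(C),$$

which is summable. With $A(z):=\sum_{j\ge0}\mathbb P\{\ell>j\}z^j$, the renewal equation reads $(1-z)\sum_ju_jz^j=1/A(z)$. Letting $z\uparrow1$ gives $A(1)=1/u_\infty$. Therefore

$$\sum_{j\ge0}(u_j-u_\infty)z^j=\frac{A(1)-A(z)}{(1-z)A(z)A(1)} .$$

The left side is bounded as $z\uparrow1$, so $\sum_jj\,\mathbb P\{\ell>j\}<\infty$ and $\mathbb E\ell^2<\infty$. If $X_0\sim\phi$, the regenerations of the skeleton form a stationary renewal process. Then $\mathbb P\{T_0=rj\}=\mathbb P\{\ell\ge j\}/\mathbb E\ell$, which has finite mean.

For bounded $f$, property 4 follows by comparing the strong law for the chain with the strong law for the 1-dependent block sums. Monotone convergence gives the general case. ∎

We now form a martingale in the manner of Gordin (1969). Write

$$B(\omega_k,\omega_{k+1}):=\sum_{t=T_k}^{T_{k+1}-1}Q(X_t),\qquad u(\omega):=\mathbb EB(\omega,\omega_1).$$

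The expectation is taken pointwise in $y$, and is set to zero where it does not exist. Define

$$D_k:=B(\omega_{k-1},\omega_k)-u(\omega_{k-1})+u(\omega_k),\qquad M_k:=D_1+\dots+D_k .$$

By lemma 6.1, each $D_k(y)$ is integrable and has conditional mean zero given $\omega_0,\dots,\omega_{k-1}$. Also $\|u(\omega)\|_1\le2\tau(\omega)$ and $\|D_k\|_1\le4\tau(\omega_{k-1})+2\tau(\omega_k)$. Hence

$$\mathbb E\|D_1\|_1^2<\infty. \tag{5}$$

This bound holds for every $q$, and it takes the place of a moment condition. Summing over blocks gives

$$S_{T_k-1}=S_{T_0-1}+M_k+u(\omega_0)-u(\omega_k). \tag{6}$$

Finally, set

$$\sigma(y)^2:=\mathbb ED_1(y)^2/\bar\tau,\qquad N:=\lfloor n/\bar\tau\rfloor,\qquad\hat Z_n:=M_N/\sqrt n .$$

The law of $\hat Z_n$ does not depend on the initial distribution. Orthogonality of martingale differences gives

$$\mathbb E\langle\hat Z_n,g\rangle^2\le\mathbb E\langle D_1,g\rangle^2\qquad(g\in L_\infty). \tag{7}$$

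**Lemma 6.2.** *We have $\|Z_n-\hat Z_n\|\to0$ in probability in each of the following cases:*

*(a) $\|f\|=\|f\|_1$;*

*(b) $\|f\|=|f(y)|$ for a fixed $y$;*

*(c) $\|f\|=\|f\|_p$, where $1\le p\le2$, $\sigma\in L_p$ and $Q(x)\in L_p$ for all $x$.*

*In addition, $\mathbb E_\phi\|Z_n-\hat Z_n\|_1\to0$.*

*Proof.* In each case,

$$\max_{j\le J}\|M_j\|=o_P(J)\qquad(J\to\infty). \tag{8}$$

For (a) and (b), apply the IID strong law, in $L_1$ or in $\mathbb R$, to the odd and even terms separately. For (c), the inequalities of Jensen and Doob at each $y$ give $\mathbb E\max_{j\le J}\|M_j\|_p^p\le(4J\bar\tau)^{p/2}\|\sigma\|_p^p$.

Let $k_n:=\min\{k:T_k>n\}$. By (6),

$$S_n-M_{k_n}=S_{T_0-1}+\bigl(u(\omega_0)-u(\omega_{k_n})\bigr)-\sum_{t=n+1}^{T_{k_n}-1}Q(X_t).$$

We claim that all three terms are $O_P(1)$. The first does not depend on $n$.

For the second, $\|D_1\|$ and $\|B(\omega_0,\omega_1)\|$ are almost surely finite, and hence so is $\|u(\omega_1)-u(\omega_0)\|$. By Fubini's theorem there is a fixed $\omega$ with $\|u(\omega_0)-u(\omega)\|<\infty$ almost surely. The event $\{k_n=k\}$ is independent of $\omega_k$, so $\omega_{k_n}$ has the law of $\omega_0$. The triangle inequality now gives tightness.

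For the third, the number of summands is tight, because

$$\mathbb P\{T_{k_n}-n>j\}\le\mathbb P\{T_0>j\}+\sum_{i\ge j}\mathbb P\{\tau(\omega_0)>i\}.$$

For each fixed $i$, the sequence $\|Q(X_{n+i})\|$ is tight by convergence in total variation. The claim follows.

Since $\{k_n>k\}=\{T_k\le n\}$, Chebyshev's inequality gives $k_n-N=O_P(\sqrt n)$. On the event $|k_n-N|\le c\sqrt n$, both indices lie in a deterministic window of length $O(\sqrt n)$. Stationarity of $(D_k)$ and (8) give $\|M_{k_n}-M_N\|=o_P(\sqrt n)$. This proves convergence in probability.

Lastly, (6) with $k=N$ gives

$$\|S_n-M_N\|_1\le2|T_N-1-n|+2T_0+2\tau(\omega_0)+2\tau(\omega_N).$$

If $X_0\sim\phi$, the right side divided by $\sqrt n$ is uniformly integrable, since $\mathbb ET_0<\infty$ and $(T_N-T_0-N\bar\tau)/\sqrt n$ is bounded in mean square. This proves the last assertion. ∎

Let $H$ be the separable Hilbert space of square integrable functions $e(\omega_0,\omega_1)$ with $\mathbb E[e\mid\omega_0]=0$. Take an orthonormal basis $(e_i)$ and IID standard normal variables $(\gamma_i)$, and let

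$$\mathcal G(e):=\bar\tau^{-1/2}\sum_i\gamma_i\,\mathbb E[e\,e_i].$$

Define $W(g):=\mathcal G(\langle D_1,g\rangle)$ for $g\in L_\infty$, which is legitimate by (5). Define $G(y):=\mathcal G(D_1(y))$ for $y\in F=\{\sigma<\infty\}$. The series provides a jointly measurable version of $G$.

**Lemma 6.3.** *For $y\in F$, we have $\hat Z_n(y)\Rightarrow G(y)$. If $1\le p\le2$, $A\subset F$, $\sigma\mathbb 1_A\in L_p$ and $g\in L_\infty$, then*

$$\bigl(\hat Z_n\mathbb 1_A,\langle\hat Z_n,g\rangle\bigr)\Rightarrow\bigl(G\mathbb 1_A,W(g)\bigr)\quad\text{in }L_p\times\mathbb R .$$

*If $\sigma\mathbb 1_A\in L_1$, then also $\mathbb E\langle|\hat Z_n|,h\mathbb 1_A\rangle\to\mathbb E\langle|G|,h\mathbb 1_A\rangle$ for every $h\in L_\infty$.*

*Proof.* For $e\in H$, put $\Sigma_n(e):=n^{-1/2}\sum_{k=1}^Ne(\omega_{k-1},\omega_k)$. By the CLT for stationary 1-dependent sequences, the finite-dimensional distributions of $\Sigma_n$ converge to those of $\mathcal G$. This gives the first claim.

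For $e$ in the Bochner space $L_p(\mu;H)$, Jensen's inequality gives

$$\mathbb E\int|\Sigma_n(e(y))|^p\mu(dy)\le\bar\tau^{-p/2}\int\|e(y)\|_H^p\,\mu(dy),$$

and the same bound holds for $\mathcal G$. The map $y\mapsto\mathbb 1_A(y)D_1(y)$ lies in $L_p(\mu;H)$, so it is a limit of simple functions. For simple functions the joint convergence is finite-dimensional. Since the bound is uniform in $n$, the second claim follows from Billingsley (1999, theorem 3.2).

For $y\in F$ we have $\mathbb E\hat Z_n(y)^2\le\sigma(y)^2$, so $\mathbb E|\hat Z_n(y)|\to\mathbb E|G(y)|$. Dominated convergence gives the last claim. ∎

The next proof conditions on both endpoints of a block, a device also used by Peligrad (2020).

**Lemma 6.4.** *If $y\in I$, then $\mathbb Ee^{is\hat Z_n(y)}\to0$ for every $s\ne0$, and $|\hat Z_n(y)|\to\infty$ in probability.*

*Proof.* Write $D_1(y)=D(\omega_0,\omega_1)$. With $\omega_1'$ an independent copy of $\omega_1$, let

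$$\Delta:=D(\omega_0,\omega_1)+D(\omega_1,\omega_2)-D(\omega_0,\omega_1')-D(\omega_1',\omega_2).$$

The martingale property gives $\mathbb E[\Delta\mid\omega_0,\omega_1]=D(\omega_0,\omega_1)$. Hence $\mathbb E\Delta^2=\infty$.

Let $\zeta_s(\omega_0,\omega_2)$ be the conditional characteristic function of $D_1(y)+D_2(y)$ given $(\omega_0,\omega_2)$. Then $\mathbb E|\zeta_s|^2=\mathbb E\cos(s\Delta)$. Given all the even-numbered $\omega_k$, the sums $D_{2j-1}(y)+D_{2j}(y)$ are independent, so the conditional characteristic function of $M_N(y)$ factorizes. Keep the factors that depend on $(\omega_0,\omega_2),(\omega_4,\omega_6),\dots$, which are independent, and bound the others by one. This gives

$$\bigl|\mathbb Ee^{is\hat Z_n(y)}\bigr|\le\bigl(\mathbb E|\zeta_{s/\sqrt n}|\bigr)^{\lfloor N/4\rfloor}\le\bigl(\mathbb E\cos(s\Delta/\sqrt n)\bigr)^{\lfloor N/4\rfloor/2}.$$

By Fatou's lemma, $n\,\mathbb E[1-\cos(s\Delta/\sqrt n)]\to\infty$ for $s\ne0$. The right side therefore tends to zero. Integrating against the standard normal density in $s$ gives $\mathbb E\exp(-\hat Z_n(y)^2/2)\to0$, which proves the second claim. ∎

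Let $M_N^{(k)}$ be obtained from $M_N$ by replacing $\omega_k$ with an independent copy, and let $\Delta_k:=M_N-M_N^{(k)}$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, theorem 3.1) states that, for square integrable $\Phi(M_N)$,

$$\operatorname{Var}\Phi(M_N)\le\frac12\sum_{k=0}^N\mathbb E\bigl(\Phi(M_N)-\Phi(M_N-\Delta_k)\bigr)^2. \tag{9}$$

Each $\Delta_k$ is a signed sum of at most four terms distributed as $D_1$. For $N\ge1$, its law is one of three fixed laws, according as $k=0$, $0<k<N$ or $k=N$.

Suppose that $|\Phi(f)-\Phi(f')|\le\langle|f-f'|,w\rangle$ for a bounded $w\ge0$. Since $N+1\le2n$, inequality (9) yields

$$\operatorname{Var}\Phi(\hat Z_n)\le16\,\mathbb E\langle|D_1|,w\rangle^2. \tag{10}$$

*Proof of lemma 2.1.* Part 1 follows from lemmas 6.2(b), 6.3 and 6.4.

For part 2, the same lemmas with case (a) give $\langle Z_n,g\rangle\Rightarrow W(g)$. A bounded stationary sequence with summable mixing coefficients satisfies the CLT, with variance equal to the sum of its autocovariances (Ibragimov and Linnik, 1971, theorem 18.5.4). Hence $\operatorname{Var}W(g)=\Gamma(g,g)$, and polarization identifies the covariance. If $g$ vanishes on $I$ and $\int_F|g|\sigma\,d\mu<\infty$, then $\int_Fg(y)D_1(y)\mu(dy)$ is a Bochner integral in $H$. It commutes with $\mathcal G$, giving $W(g)=\int_FgG\,d\mu$.

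For part 3, let $A\subset F$ with $\int_A\sigma\,d\mu<\infty$, and put $R_A(h):=\int_Ah(|G|-\mathbb E|G|)\,d\mu$. By lemma 6.3,

$$\langle|\hat Z_n|-\mathbb E|\hat Z_n|,h\mathbb 1_A\rangle\Rightarrow R_A(h).$$

Second moments are lower semicontinuous under weak convergence, so (10) gives

$$\mathbb ER_A(h)^2\le16\|h\|_\infty^2\,\mathbb E\Bigl(\int_A|D_1|\,d\mu\Bigr)^2 .$$

By (5) and dominated convergence,

$$\mathbb E\Bigl(\int_{F\setminus F_j}|D_1|\,d\mu\Bigr)^2\to0. \tag{11}$$

As $R_A(h)$ is additive in $A$, the sequence $R_{F_j}(h)$ is Cauchy in mean square. The same bound, applied to $F_j\setminus F_j'$ and $F_j'\setminus F_j$, shows that any other sequence $F_j'$ gives the same limit. ∎

The following lemma is the central step. It linearizes the absolute value on the set of infinite variance.

**Lemma 6.5.** *If $h\in L_\infty$ vanishes on $F$, then*

$$\bigl\langle|\hat Z_n|-\mathbb E|\hat Z_n|-m_n\hat Z_n,\ h\bigr\rangle\to0\quad\text{in mean square.}$$

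*Proof.* We may assume $|h|\le\mathbb 1_I$. Let $s_n:=\operatorname{sgn}\hat Z_n$ and $\bar m_n:=\mathbb 1_I\,\mathbb Es_n$. By lemmas 6.2(b) and 6.4, for each $y\in I$ the signs of $Z_n(y)$ and $\hat Z_n(y)$ agree with probability tending to one. Hence $m_n-\bar m_n\to0$ pointwise. By (5), (7) and dominated convergence, it suffices to prove the lemma with $\bar m_n$ in place of $m_n$.

*Step 1: the integrated signs concentrate.* We claim that

$$\langle f,h(s_n-\bar m_n)\rangle\to0\ \text{ in probability, for each } f\in L_1. \tag{12}$$

The left side is bounded in absolute value by $2\|f\|_1$, so by density we may assume that $f$ is also bounded. Let $\chi_K(a):=\max\{-1,\min\{1,a/K\}\}$. By (10),

$$\operatorname{Var}\langle fh,\chi_K(\hat Z_n)\rangle\le16K^{-2}\|f\|_\infty^2\,\mathbb E\|D_1\|_1^2 .$$

By lemma 6.4 and dominated convergence,

$$\mathbb E\bigl|\langle fh,s_n-\chi_K(\hat Z_n)\rangle\bigr|\le\int_I|f(y)|\,\mathbb P\{|\hat Z_n(y)|\le K\}\,\mu(dy)\to0 .$$

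Thus $\limsup_n\mathbb E|\langle f,h(s_n-\bar m_n)\rangle|=O(1/K)$. Letting $K\to\infty$ proves (12).

*Step 2: uniformity on compact sets.* Define the random function

$$\Xi_n(f):=\bigl|\langle f,h(s_n-\bar m_n)\rangle\bigr|+2\int_I\bigl(|f|-|M_N|\bigr)^+d\mu\qquad(f\in L_1).$$

It is 4-Lipschitz on $L_1$ and vanishes at zero. For fixed $f$ it tends to zero in probability: the first term by (12), and the second by lemma 6.4 and dominated convergence.

Let $\mathcal K\subset L_1$ be compact. Covering $\mathcal K$ by finitely many small balls shows that $\sup_{\mathcal K}\Xi_n\to0$ in probability. This supremum is bounded by a constant, so it also tends to zero in mean square. Now

$$\mathbb E\,\Xi_n(\Delta_k)^2\le\mathbb E\sup_{\mathcal K}\Xi_n^2+16\,\mathbb E\bigl[\|\Delta_k\|_1^2\,;\,\Delta_k\notin\mathcal K\bigr].$$

The three possible laws of $\Delta_k$ are tight, because $L_1$ is a separable Banach space, and they have finite second moments by (5). A suitable $\mathcal K$ therefore makes the last term arbitrarily small, uniformly in $k$ and $n$. We conclude that

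$$\max_{0\le k\le N}\mathbb E\,\Xi_n(\Delta_k)^2\to0. \tag{13}$$

This argument does not require $\Delta_k$ to be independent of $\Xi_n$.

*Step 3: linearization.* For all real $a$ and $b$,

$$\bigl||a|-|a-b|-b\operatorname{sgn}a\bigr|\le2(|b|-|a|)^+ .$$

Hence $\Phi_n(f):=\langle|f|-\bar m_nf,h\rangle$ satisfies

$$|\Phi_n(M_N)-\Phi_n(M_N-\Delta_k)|\le\Xi_n(\Delta_k).$$

By (9) and (13), $\operatorname{Var}\Phi_n(\hat Z_n)=n^{-1}\operatorname{Var}\Phi_n(M_N)\to0$. Since $\mathbb E\Phi_n(\hat Z_n)=\langle\mathbb E|\hat Z_n|,h\rangle$, the lemma follows. ∎

*Proof of theorem 2.1.* Let $\Lambda_n$ be the first random variable in (2). By lemma 6.2(a) and the last assertion of that lemma, we may replace $Z_n$ by $\hat Z_n$ and $\mathbb E_\phi|Z_n|$ by $\mathbb E|\hat Z_n|$, at a cost of $o_P(1)$. Applying lemma 6.5 to $h\mathbb 1_I$ then gives

$$\Lambda_n=\langle\hat Z_n,g+hm_n\rangle+\langle|\hat Z_n|-\mathbb E|\hat Z_n|,h\mathbb 1_F\rangle+o_P(1).$$

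Since $L_1$ is separable and $|m_n|\le1$, every subsequence has a further subsequence along which $m_n$ converges weak-star to some $m$. We work along such a subsequence.

We have $\langle D_1,h(m_n-m)\rangle\to0$ almost surely and, by (5), in mean square. By (7), we may replace $m_n$ by $m$ in the last display. For the same reason, $W(g+hm_n)\to W(g+hm)$ in mean square.

For fixed $j$, lemma 6.3 and the continuous mapping theorem give

$$\langle\hat Z_n,g+hm\rangle+\langle|\hat Z_n|-\mathbb E|\hat Z_n|,h\mathbb 1_{F_j}\rangle\Rightarrow W(g+hm)+R_{F_j}(h).$$

By (10) and (11), the omitted integral over $F\setminus F_j$ tends to zero in mean square as $j\to\infty$, uniformly in $n$. Also $R_{F_j}(h)\to R(h)$. By Billingsley (1999, theorem 3.2), $\Lambda_n\Rightarrow W(g+hm)+R(h)$.

Both sequences in (2) thus have the same limit along this subsequence. This proves (2), together with tightness and the description of the limit laws. Taking $g=0$ and $h=1$ gives (1). ∎

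*Proof of theorem 2.2.* If $\sigma\in L_p$, then $\mu(I)=0$, and lemmas 6.2(c) and 6.3 give the result.

Otherwise, suppose that along a subsequence the events $A_n:=\{\|Z_n\|_p\le K\}$ have probability at least $\delta>0$. Choose $c>0$ with $\mathbb P\{|N(0,1)|\le c\}<\delta/2$. By part 1 of lemma 2.1, along this subsequence,

$$\liminf_n\mathbb E\bigl[|Z_n(y)|^p\,;A_n\bigr]\ge\tfrac\delta2\,c^p\sigma(y)^p$$

for every $y$, including $y\in I$. Fatou's lemma gives $K^p\ge\frac\delta2c^p\int\sigma^p\,d\mu=\infty$, a contradiction. ∎

*Proof of corollary 2.1.* If $\sigma\in L_1$, combine the last assertions of lemmas 6.2 and 6.3. Otherwise, theorem 2.2 gives $\sqrt n\,b_n\to\infty$, and the tightness in theorem 2.1 gives convergence of the ratio. ∎

*Proof of corollary 2.2.* The bounds on $\tilde b_n$ follow from Jensen's inequality and the triangle inequality.

The pair of runs is a Markov chain whose law converges to $\phi\otimes\phi$ in total variation from every initial point. It is therefore ergodic, and its mixing coefficients are at most $2\beta(t)$. The function $\tilde Q(x,x'):=q(\cdot\mid x)-q(\cdot\mid x')$ has the three properties listed at the start of this appendix. Hence lemma 2.1 and theorem 2.1 apply to $Z_n-Z_n'$.

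For $y\in F$, we have $Z_n(y)-Z_n'(y)\Rightarrow N(0,2\sigma(y)^2)$. For $y\in I$, its characteristic function tends to zero away from the origin, by lemmas 6.2(b) and 6.4. So $\sigma$ is replaced by $\sqrt2\,\sigma$, while independence replaces $\Gamma$ by $2\Gamma$. By parts 2 and 3 of lemma 2.1, these determine the law of $R(1)$, which is therefore scaled by $\sqrt2$. When both runs are stationary, $Z_n(y)-Z_n'(y)$ is symmetric, so the expected sign vanishes. ∎

*Proof of theorem 2.3, part 1.* We use two results of Chen (1999, chapter II) on stationary, aperiodic, positive Harris chains. First, if the partial sums of a square integrable centered function are $O_P(\sqrt n)$, then they satisfy the CLT. Second, the CLT holds for all bounded centered functions if and only if the chain is ergodic of degree two, which is equivalent to $\sum_t\beta(t)<\infty$.

It therefore suffices to fix a measurable $f\colon\mathbb X\to[0,1]$ and show that $U_n:=\sum_{t=1}^n(f(X_t)-\int f\,d\phi)$ is $O_P(\sqrt n)$. Take $q(1\mid x)=f(x)$ and $q(0\mid x)=1-f(x)$. Then $\|\psi_n-\psi\|_1=2|U_n|/n$, so $|U_n|=a_n+O_P(\sqrt n)$ for some constants $a_n$.

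With $s:=\lfloor\sqrt n\rfloor$, we have

$$U_{2n}=U_n+(U_{2n+s}-U_{n+s})+O(\sqrt n). \tag{14}$$

The joint law of the two terms on the right is within $\beta(s)$, in total variation, of that of two independent copies of $U_n$. By aperiodicity, $\beta(s)\to0$. Hence, for independent copies $U,U',U''$ of $U_n$, the three differences

$$|U|-|U'|,\qquad|U|-|U''|,\qquad|U+U'|-|U+U''|$$

are all $O_P(\sqrt n)$.

Suppose that each is at most $e$ in absolute value. If $U'U''\ge0$, then $|U'-U''|\le2e$. Otherwise we may assume $UU'\ge0\ge UU''$. Then $|U+U''|\le e$, so $|U'|\le|U+U'|\le2e$ and $|U''|\le4e$. In both cases $|U'-U''|\le6e$.

Thus $U'-U''=O_P(\sqrt n)$. By the symmetrization inequality, $U_n=d_n+O_P(\sqrt n)$, where $d_n$ is a median of $U_n$. Using (14) again gives $d_{2n}-2d_n=O(\sqrt n)$, while ergodicity gives $d_n/n\to0$. Therefore

$$\frac{|d_n|}n\le\sum_{j\ge0}\Bigl|\frac{d_{2^jn}}{2^jn}-\frac{d_{2^{j+1}n}}{2^{j+1}n}\Bigr|=O(n^{-1/2}),$$

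and $U_n=O_P(\sqrt n)$ as required. ∎

*Proof of theorem 2.3, part 2.* We use the model of section 4.3. The variable (4) has variance $\operatorname{Var}|G_*|+\theta_n^2/4$. If both $0$ and $-1$ are limit points of $(\theta_n)$, then two subsequential limits are not translates of one another, and no centering gives convergence.

It suffices to find such a $\theta_n$ for some $\xi\ge0$ with $\mathbb P\{\xi=0\}\ge1/2$, $0<\mathbb E\xi<\infty$ and $\mathbb E\xi^2=\infty$. Indeed, rescaling to mean $1/2$ does not affect $\theta_n$, and the rescaled variable has the law of $\varepsilon\eta(U)$ for a density $\eta\notin L_2$.

Let $\xi$ equal $v_j$ with probability $w_j/v_j$ for $j\ge1$, and zero otherwise. Start with $v_1=1$, $w_1=1/4$ and $n_0'=0$. The first $j$ pairs $(v_i,w_i)$ determine the law of $\xi^{(j)}:=\xi\,\mathbb 1\{\xi\le v_j\}$. Given these pairs, choose in turn:

1. $n_j>n_{j-1}'$ such that the standardized sum of $n_j$ copies of $\xi^{(j)}$ is within $1/j$ of $N(0,1)$ in Kolmogorov distance;
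2. $w_{j+1}\in(0,w_j/2]$ with $n_jw_{j+1}\le1/j$;
3. $n_j'>n_j$ with $\sqrt{n_j'}\,w_{j+1}\ge jv_j$;
4. $v_{j+1}>v_j$ with $v_{j+1}\ge jn_j'$.

Then $\mathbb P\{\xi>0\}\le\mathbb E\xi\le1/2$, and $\mathbb E\xi^2=\infty$ because $v_{j+1}w_{j+1}\ge1$. Also $\mathbb E(\xi-\xi^{(j)})\in[w_{j+1},2w_{j+1}]$.

At sample size $n_j$, the centered sums of $\xi$ and $\xi^{(j)}$ differ by at most $4/j$ in mean absolute value. The variance of $\xi^{(j)}$ is bounded away from zero. The first choice therefore gives $\theta_{n_j}\to0$.

At sample size $n_j'$, the probability that some observation exceeds $v_j$ is at most $2n_j'w_{j+1}/v_{j+1}\le1/j$. Outside that event, the centered sum of $\xi$ is at most the centered sum of $\xi^{(j)}$ minus $n_j'w_{j+1}$. The centered sum of $\xi^{(j)}$ has standard deviation at most $\sqrt{n_j'}\,v_j\le n_j'w_{j+1}/j$. Chebyshev's inequality gives $\theta_{n_j'}\to-1$. ∎
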